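# Minimax Rates and Finite-sample Inference for AR Models with Non-zero Median GARCH-type Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an AR model whose noise is the product of an unspecified volatility and an innovation that is negative with an unknown probability $\tau_0$. She, Dai and Ling (2025) showed that its coefficients can be estimated at the rate $n^{-1/2}$ when the data-generating process is held fixed. This paper determines the minimax rate for the AR slopes over volatilities of at most linear growth. The rate is governed by the lighter tail of the innovation. If that tail has index $\alpha$, the rate is $n^{-1/2}$ for $\alpha<2$, $(\log\log n/n)^{1/2}$ for $\alpha=2$ and $n^{-1/\alpha}$ for $\alpha>2$. For Gaussian innovations it is $(\log n)^{-1/2}$. A single sign-based estimator attains all these rates without knowing the tail. Except at $\alpha=2$, the lower bounds hold for stationary models with i.i.d. innovations whose law is known up to location. We also construct a confidence set that is valid for every sample size and every volatility. Its worst-case width in the slopes is optimal up to at most a logarithmic factor, and it shrinks at the rate $n^{-1/2}$ in a fixed stationary GARCH-type model.

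*MSC:* 62M10, 62C20, 62G15. *Keywords:* GARCH, heavy tails, minimax rate, quantile crossing, sign test.

## 1. Introduction

The linear dynamics of a skewed and heteroscedastic financial series are commonly described by

$$y_t=\mu_0+\phi_0^\top Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t=\eta_t\sigma_t,\tag{1.1}$$

where $Y_{t-1}=(y_{t-1},\dots,y_{t-p})^\top$, $\eta_t$ is an innovation, and the volatility $\sigma_t>0$ is determined by the past. Least squares can converge slowly when the noise is heavy-tailed (Zhang and Ling, 2015). The self-weighted least absolute deviation method of Ling (2005) remains root-$n$ consistent even for an unspecified $\sigma_t$ (Zhu and Ling, 2015), provided that $\eta_t$ has median zero. This is a real restriction, because recentering $\eta_t$ adds a multiple of $\sigma_t$ to the regression function; see Newey and Steigerwald (1997).

She, Dai and Ling (2025), henceforth SDL, allowed $\tau_0=P(\eta_t\le0)$ to be unknown. They observed that a non-degenerate positive volatility cannot be an affine function of unbounded regressors, so that $\tau_0$ is the only level at which the conditional quantile is linear. From this they built a two-step estimator that is root-$n$ consistent and asymptotically normal, under an identification condition on its instruments.

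Their theorem concerns one fixed process. However, the purpose of leaving $\sigma_t$ unspecified is to be protected against all volatilities, and a pointwise theorem does not say whether this is possible. To see the difficulty, let $y_0=0$, let the $\xi_t$ be i.i.d. $N(0,1)$, and put

$$y_t=2a+\Big(\frac12+\frac a8\Big)y_{t-1}+\max\Big(1,\,2+\frac{y_{t-1}}8\Big)(\xi_t-a).\tag{1.2}$$

For each $|a|\le1.28$ this is an identified model with $\tau_0\in[0.1,0.9]$. Yet, as long as no $\xi_t$ falls below $-4$, the path stays in $[-8,\infty)$ and does not depend on $a$. For $n=2000$, all slopes in $[0.34,0.66]$ therefore produce the same data with probability above $0.93$.

This paper determines how accurately $\phi_0$ can be estimated when both $\sigma_t$ and $\tau_0$ are unknown. It makes three contributions.

- *Find the minimax rate.* The rate depends on the lighter tail $G(x)=\min\{P(\eta_t\le-x),P(\eta_t>x)\}$, as shown in Table 1. In particular, uniform root-$n$ estimation is impossible whenever the innovation has finite variance. With $\tau_0$ known, the rate $n^{-1/2}$ is attainable in every row. See Theorems 4.4 and 5.2.
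- *Construct an adaptive estimator.* One minimum distance estimator attains all these rates without knowledge of $G$. Its analysis needs no stationarity, mixing, smoothness in time or condition on instruments. See Lemma 3.1 and Theorem 4.1.
- *Provide finite-sample inference.* We give a confidence set with guaranteed coverage for every $n$ and every volatility, and bound its width both in the worst case and at a fixed model. See Theorems 5.1–5.3.

**Table 1.** Minimax rates for $\phi_0$.

| Lighter tail | Example | Rate |
|---|---|---|
| $x^{-\alpha}$, $\alpha<2$ | Cauchy | $n^{-1/2}$ |
| $x^{-2}$ | $t_2$ (see Remark 4.3) | $(\log\log n/n)^{1/2}$ |
| $x^{-\alpha}$, $\alpha>2$ | $t_3$ | $n^{-1/\alpha}$ |
| exponential | logistic | $(\log n)^{-1}$ |
| Gaussian | normal | $(\log n)^{-1/2}$ |

Several ingredients have precedents. The crossing of non-parallel quantile lines is discussed by Koenker and Xiao (2006) and Phillips (2015). Identification through extreme regressors goes back to Chamberlain (1986). Khan and Tamer (2010) showed that it produces tail-dependent rates in other models, and Khan and Tamer (2026) use unbounded regressors to identify quantile panel models. Counting residual signs over half-spaces is the idea of regression depth (Rousseeuw and Hubert, 1999). At a known quantile level, Coudin and Dufour (2009) and Chernozhukov, Hansen and Jansson (2009) invert sign tests to obtain finite-sample confidence sets, and Lin and Song (2026) give asymptotic tests over prescribed levels. To our knowledge, no minimax rate has been obtained when the level is unknown.

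Section 2 states the assumptions and Section 3 defines the estimator. Section 4 gives the minimax theory and Section 5 treats the confidence set. All proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $Z_{t-1}=(1,Y_{t-1}^\top)^\top$, $\theta=(\mu,\phi^\top)^\top$ and $\vartheta=(\theta,\tau)$. We say that $X_n=O_p(r_n)$ *uniformly* over a class if $\lim_{M\to\infty}\limsup_n\sup_P P(|X_n|>Mr_n)=0$. Positive constants $c,C$ depend neither on $n$ nor on the member of the class.

## 2. Models and Assumptions

We observe $Y_0,y_1,\dots,y_n$ from (1.1), with $p$ fixed. There is a filtration $(\mathcal F_t)$ such that $Y_0$ is $\mathcal F_0$-measurable, $\eta_t$ is $\mathcal F_t$-measurable and $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable. Let $F_t$ be the conditional distribution function of $\eta_t$ given $\mathcal F_{t-1}$. For a given $\epsilon\in(0,1/2)$, we always assume that

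$$F_t(0)=\tau_0\ \text{ for all }t,\ \text{ for some unknown }\tau_0\in\mathcal T=[\epsilon,1-\epsilon].\tag{2.1}$$

The case of i.i.d. innovations is $F_t\equiv F$. A varying $F_t$ corresponds to the general noise in Remark 3.2 of SDL.

Fix $K\ge1$, $\kappa\in(0,1]$ and a continuous function $G:[1,\infty)\to(0,1]$ that decreases strictly to zero. For large $v$, define $U(v)$ by $G(U(v))=1/v$. The following conditions are imposed for $t\le n$.

**Assumption 2.1.** $|\mu_0|\le K$, and $1-\sum_j\phi_{j0}z^j\ne0$ for $|z|\le1$.

**Assumption 2.2.** Almost surely,

(i) $\min\{F_t(z)-\tau_0,\ \tau_0-F_t(-z)\}\ge z/K$ for $0\le z\le1$;

(ii) $\min\{F_t(-x),\ 1-F_t(x)\}\ge G(Kx)$ for $x\ge1$.

**Assumption 2.3.** $\sigma_t\ge1/K$, $E(\sigma_t+|Y_{t-1}|)^\kappa\le K$ and $E|\varepsilon_t|^\kappa\le K$.

**Assumption 2.4.** There are $\mathcal F_{t-1}$-measurable variables $V_t\ge\sigma_t+|Y_{t-1}|$ with $EV_t^\kappa\le K$ and, for $t<n$, $V_{t+1}\le KV_t(1+|\eta_t|)$.

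Let $\mathcal P_n^+$ be the class of models satisfying Assumptions 2.1–2.3. Let $\mathcal P_n$ be the subclass that also satisfies Assumption 2.4.

Every model satisfying Assumptions 2.1–2.5 of SDL belongs to $\mathcal P_n^+$ for suitable constants, with $G$ the lighter tail of its innovation. Assumption 2.4 restricts the volatility to at most linear growth. It holds for the standard, absolute value and GJR GARCH models of any order: add to $\sigma_t+|Y_{t-1}|$ the lagged volatilities and absolute noises that enter the recursion. Neither class excludes constant volatility or structural breaks.

## 3. A Feasible Estimation Strategy

### 3.1. Identification by crossing

Suppose that a candidate $\vartheta$ has $\tau>\tau_0$ and a wrong slope. Far enough in some direction, its hyperplane lies below the true one. The proportion of observations below it is then at most about $\tau_0$, which contradicts the level $\tau$. We make this quantitative with a countable family of regions.

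For each integer $m\ge2$, fix a set $\mathcal U_m$ of at most $(3m)^p$ unit vectors such that every unit vector in $\mathbb R^p$ is within $1/m$ of one of them. For $l=0,1,\dots$, let $\mathcal H(m,l)$ consist of the regions

$$H(u,m,l)=\{Y\in\mathbb R^p:\ u^\top Y\ge2^l+|Y|/m\},\qquad u\in\mathcal U_m.$$

When $p=1$, these are half-lines. Choosing $u$ within $1/m$ of $b/|b|$ shows that

$$\text{for every }b\in\mathbb R^p\text{ there is }H\in\mathcal H(m,l)\text{ on which }b^\top Y\ge2^l|b|.\tag{3.1}$$

For a region $H$, let $N_H=\#\{t\le n:Y_{t-1}\in H\}$ and define

$$\hat\tau_H(\theta)=\frac{\#\{t\le n:\ Y_{t-1}\in H,\ y_t\le\theta^\top Z_{t-1}\}}{N_H},\qquad d_H(\vartheta)=|\hat\tau_H(\theta)-\tau|.$$

Set $d_H=1$ if $N_H=0$. For a sequence $\mathbf m=(m_l)_{l\ge0}$ of integers $m_l\ge2$, put

$$Q_n(\vartheta;\mathbf m)=\sup_{l\ge0}\ 2^{-l}\max_{H\in\mathcal H(m_l,l)}d_H(\vartheta).\tag{3.2}$$

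Let $\mathbb F_H$ be the empirical distribution function of $\{\varepsilon_t:Y_{t-1}\in H\}$. We call the sample *$(c_0,C_0)$-regular* if every $H\in\mathcal H(m_0,0)$ has $N_H>0$ and satisfies

$$\begin{gathered}\mathbb F_H(-C_0)\le\epsilon/2,\qquad \mathbb F_H(C_0)\ge1-\epsilon/2,\\ \min\{\mathbb F_H(z)-\mathbb F_H(0),\ \mathbb F_H(0)-\mathbb F_H(-z)\}\ge c_0z\quad\text{for }n^{-1/2}\le z\le C_0.\end{gathered}\tag{3.3}$$

**Lemma 3.1.** *Suppose that the sample is $(c_0,C_0)$-regular. Let $\vartheta\in\mathbb R^{p+1}\times\mathcal T$ satisfy $q:=Q_n(\vartheta;\mathbf m)+Q_n(\vartheta_0;\mathbf m)<\epsilon/2$. Then*

(i) $|\phi-\phi_0|\le\max\{3q/c_0,\ n^{-1/2}\}$;

(ii) $|\theta-\theta_0|\le\max\{(|\tau-\tau_0|+q_0)/c_0,\ n^{-1/2}\}$, *where* $q_0=\max_{H\in\mathcal H(m_0,0)}\{d_H(\vartheta)+d_H(\vartheta_0)\}$.

The lemma is deterministic and holds for all candidates at once. This is why no empirical process theory for dependent data is needed in Section 4.

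### 3.2. Minimum distance procedure

Let $\Phi$ be the companion matrix of $\phi_0$ and $e_1$ the first coordinate vector. Assumption 2.1 gives $|\phi_{j0}|\le\binom pj$, and the matrix $(e_1,\Phi e_1,\dots,\Phi^{p-1}e_1)$ is triangular with unit diagonal. Hence there is $\Lambda\ge1$, depending only on $p$, such that

$$\|\Phi^i\|\le\Lambda\quad(0\le i\le p),\qquad \max_{0\le i<p}|u^\top\Phi^ie_1|\ge1/\Lambda\quad(|u|=1).\tag{3.4}$$

Put $m_*=\lceil4(p+1)\Lambda^2\rceil$ and $\mathbf m_*=(m_*,m_*,\dots)$. Our estimator is

$$(\hat\mu_n,\hat\phi_n,\hat\tau_n)\in\arg\min_{\vartheta\in\mathbb R^{p+1}\times\mathcal T}Q_n(\vartheta;\mathbf m_*).\tag{3.5}$$

The minimum is attained, since $Q_n$ is continuous in $\tau$ and depends on $\theta$ through finitely many sign patterns. The estimator uses only $p$ and $\mathcal T$.

## 4. Minimax Theory for $\phi_0$

### 4.1. The upper bound

**Theorem 4.1.** *Suppose that $r_n>0$ tends to zero and that, for large $n$,*

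$$\sum_{l\ge0:\ 2^lr_n\le1}\exp\{-nr_n^24^lG(2^l)\}\le\frac12.\tag{4.1}$$

*Then $|\hat\phi_n-\phi_0|=O_p(r_n)$ uniformly over $\mathcal P_n$. If $p=1$, the same holds over $\mathcal P_n^+$.*

**Remark 4.1.** Condition (4.1) has a simple reading. Consider a candidate with slope error $r$ that crosses the true hyperplane at distance $x\le1/r$. Its level is wrong by at least a multiple of $rx$, and about $nG(x)$ observations contradict it. The signal is therefore $nr^2x^2G(x)$. The weakest signal occurs at $x\asymp1$ when $\alpha<2$ and at $x\asymp1/r$ when $\alpha>2$. When $\alpha=2$, about $\log n$ scales are equally difficult.

### 4.2. The lower bounds

**Assumption 4.1.** The distribution $F$ has a positive, absolutely continuous density $f$ with $I=\int(f')^2/f<\infty$ and $\int|x|^\kappa f(x)dx<\infty$. The value $F(0)$ is interior to $\mathcal T$, and $G(x)=\min\{F(-x),1-F(x)\}$.

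Let $\mathcal P_n^F\subset\mathcal P_n$ consist of the strictly stationary models in which the innovations are i.i.d. from a translate of $F$, and $\sigma_t$ is a non-degenerate Lipschitz function of $y_{t-1}$. Infima below are over all estimators.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and $K$ is large enough. Then, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\phi}\ \sup_{P\in\mathcal P_n^F}P\Big(|\tilde\phi-\phi_0|\ge c\max\Big\{\frac1{\sqrt n},\frac1{U(n)}\Big\}\Big)\ge\frac16.$$

**Theorem 4.3.** *Suppose that $\sup_xx^2G(x)<\infty$ and $K$ is large enough. Then*

$$\liminf_{n\to\infty}\ \inf_{\tilde\phi}\ \sup_{P\in\mathcal P_n}P\Big(|\tilde\phi-\phi_0|\ge\frac1{60}\sqrt{\frac{\log\log n}n}\Big)\ge\frac12.$$

### 4.3. The phase transition

We call $r_n$ the *minimax rate* over a class if some estimator has error $O_p(r_n)$ uniformly, while $\liminf_n\inf_{\tilde\phi}\sup_PP(|\tilde\phi-\phi_0|\ge cr_n)>0$ for some $c>0$.

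**Theorem 4.4.** *Suppose that Assumption 4.1 holds and $K$ is large enough. Then the minimax rate for $\phi_0$ over $\mathcal P_n$ is*

(a) $n^{-1/2}$, *if $G(x)\ge cx^{-\alpha}$ for some $\alpha<2$;*

(b) $(\log\log n/n)^{1/2}$, *if $G(x)\asymp x^{-2}$;*

(c) $1/U(n)$, *if $G(x)\ge c\lambda^\alpha G(\lambda x)$ for some $\alpha>2$ and all $x,\lambda\ge1$.*

*The estimator $\hat\phi_n$ attains the rate in each case. In cases (a) and (c), the minimax rate over $\mathcal P_n^F$ is the same.*

Case (c) includes all regularly varying tails with index above two, as well as exponential and Gaussian tails. This gives Table 1.

**Remark 4.2.** By Theorem 4.2, uniform root-$n$ estimation requires $\liminf_{x\to\infty}x^2G(x)>0$, so both tails of the innovation must be heavy. An innovation with a Cauchy right tail and a Gaussian left tail has minimax rate $(\log n)^{-1/2}$. For normal or Student innovations, the models in the proof satisfy Assumptions 2.1–2.5 and 5.1 of SDL. Thus no root-$n$ theory can be uniform over their model for the normal and $t_3$ innovations that they simulate. The same models show that $\mu_0$ and $\tau_0$ have no uniformly consistent estimator, whatever the tail.

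**Remark 4.3.** The proof of Theorem 4.3 uses conditional laws $F_t$ that vary with the past. For i.i.d. innovations in case (b), we show only that the rate lies between $n^{-1/2}$ and $(\log\log n/n)^{1/2}$.

## 5. The Finite-sample Confidence Set

We now test the residual signs on all the regions at once. Give each $H\in\mathcal H(m,l)$ the weight $\pi_H=2^{-l-2}m^{-2}(3m)^{-p}$.

To exploit any heteroscedasticity that is present, we add a complete family of instruments, in the spirit of Bierens (1982). Enumerate as $B_1,B_2,\dots$ the bounded open boxes with rational endpoints in the spaces $\mathbb R^{\tilde p}$, $\tilde p\ge p$, and give $B_i$ the weight $2^{-i-1}$. A box counts time $t$ when $(y_{t-1},\dots,y_{t-\tilde p})$ is observed and lies in it. The quantities $N_H$, $\hat\tau_H$ and $d_H$ are then defined for boxes as before. The total weight is at most one.

For $\beta\in(0,1)$, define

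$$\mathcal C_n(\beta)=\Big\{\vartheta\in\mathbb R^{p+1}\times\mathcal T:\ N_Hd_H^2(\vartheta)\le\log\frac{4n}{\beta\pi_HN_H}\ \text{ for all regions and boxes with }N_H>0\Big\}.\tag{5.1}$$

Only finitely many constraints can bind, since $N_Hd_H^2\le n$. The scale-dependent threshold is of the kind introduced by Dümbgen and Spokoiny (2001).

**Theorem 5.1.** *Under (1.1) and (2.1) alone, $P\{\vartheta_0\in\mathcal C_n(\beta)\}\ge1-\beta$ for every $n$.*

This covers unit roots, explosive roots and constant volatility. To describe the width of the set, put

$$\bar r_n=\sup_{x\ge1}\ \frac1x\min\Big\{1,\sqrt{\frac{\log\{ex/G(x)\}}{nG(x)}}\Big\}.$$

Note that $n^{-1/2}\le\bar r_n\to0$. A supremum over an empty set is taken to be zero.

**Theorem 5.2.** *For each $\beta$, uniformly over $\mathcal P_n^+$,*

$$\sup_{\vartheta\in\mathcal C_n(\beta)}|\phi-\phi_0|=O_p(\bar r_n),\qquad \sup_{\vartheta\in\mathcal C_n(\beta)}\frac{|\theta-\theta_0|}{|\tau-\tau_0|+n^{-1/2}}=O_p(1).$$

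*Moreover, $\bar r_n=O(n^{-1/2})$ in case (a) of Theorem 4.4, and $\bar r_n=O\{1/U(n/\log n)\}$ in cases (b) and (c).*

The width is thus of minimax order for $\alpha<2$ and for exponential and Gaussian tails, without Assumption 2.4. For $G(x)\asymp x^{-\alpha}$ with $\alpha\ge2$, it is within a factor $(\log n)^{1/\alpha}$ of that order. Taking $\tau=\tau_0$ in the second bound shows that the slow rates are due entirely to not knowing $\tau_0$.

The next result shows that this protection costs nothing in rate at a fixed heteroscedastic model.

**Theorem 5.3.** *Suppose that a fixed, strictly stationary and ergodic model belongs to $\mathcal P_n^+$ for all $n$. Suppose that $F_t\equiv F$ has a positive, bounded and continuous density $f$, and that $\sigma_t$ is a non-degenerate function of $(y_{t-1},y_{t-2},\dots)$. Then*

$$\sup_{\vartheta\in\mathcal C_n(\beta)}|\vartheta-\vartheta_0|=O_p(n^{-1/2}).$$

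**Remark 5.1.** A minimizer of $0\vee\sup_H[N_Hd_H^2(\vartheta)-\log\{4n/(\pi_HN_H)\}]$ lies in every non-empty $\mathcal C_n(\beta)$. It is therefore a point estimator with the rates of both Theorem 5.2 and Theorem 5.3. We do not derive limiting distributions, and we have neither optimized the constants nor studied the procedures numerically.

## Appendix: Proofs

### Proof of Lemma 3.1

Put $a=\mu-\mu_0$, $b=\phi-\phi_0$ and $z=|a|+|b|$. Then $y_t\le\theta^\top Z_{t-1}$ if and only if $\varepsilon_t\le a+b^\top Y_{t-1}$. We may assume that $z\ge n^{-1/2}$. We treat $a\ge0$; for $a<0$, exchange $b$ and $-b$ in the choice of regions and use the lower side of (3.3).

By (3.1), choose $H\in\mathcal H(m_0,0)$ on which $b^\top Y\ge|b|$. Then $\hat\tau_H(\theta)\ge\mathbb F_H(z)$ and $\hat\tau_H(\theta_0)=\mathbb F_H(0)$. If $z\ge C_0$, then (3.3) gives $d_H(\vartheta)\ge\epsilon/2>q$, which is impossible. Hence $z<C_0$, and (3.3) yields

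$$c_0z\le\hat\tau_H(\theta)-\hat\tau_H(\theta_0)\le\tau-\tau_0+q_0.\tag{A.1}$$

This proves (ii).

For (i), assume $b\ne0$ and take $l\ge0$ with $z/|b|\le2^l<2z/|b|$. Choose $H'\in\mathcal H(m_l,l)$ on which $-b^\top Y\ge2^l|b|\ge a$. If $N_{H'}>0$, then $\hat\tau_{H'}(\theta)\le\hat\tau_{H'}(\theta_0)$, and so

$$\tau-\tau_0\le d_{H'}(\vartheta)+d_{H'}(\vartheta_0)\le2^lq.$$

These inequalities also hold if $N_{H'}=0$, because then $d_{H'}=1$. Since $q_0\le q$, (A.1) gives $c_0z\le2qz/|b|+q\le3qz/|b|$. This proves (i). ∎

### Three auxiliary lemmas

**Lemma A.1.** *Let $\chi_t$ and $J_t$ be $\{0,1\}$-valued, with $\chi_t$ adapted and $J_t$ predictable. Put $N=\sum_tJ_t$ and $S=\sum_tJ_t\{\chi_t-E(\chi_t\mid\mathcal F_{t-1})\}$. For $h,\nu,g>0$:*

(i) $P(|S|\ge hN,\ N\ge\nu)\le2e^{-2h^2\nu}$;

(ii) *if $E(\chi_t\mid\mathcal F_{t-1})\ge gJ_t$ for all $t$, then $P(\sum_t\chi_t\le g\nu/4,\ N\ge\nu)\le e^{-g\nu/4}$.*

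*Proof.* Hoeffding's lemma, applied conditionally, gives $E\exp(\pm4hS-2h^2N)\le1$. Since $1-e^{-1}\ge1/2$, in (ii) we have $E\exp(-\sum_t\chi_t+gN/2)\le1$. Both claims follow from Markov's inequality. ∎

**Lemma A.2.** *For each $\gamma\in(0,1)$ there are constants $c,C$ and an integer $k\ge0$ with the following property. Put $g_l=G(2^{l+k})$, let $n\ge2p$ and $P\in\mathcal P_n^+$, and take either*

(i) *$m_l=m_*$, provided that $P\in\mathcal P_n$ or $p=1$; or*

(ii) *$m_l=\lceil(C2^l/g_l)^{1/\kappa}\rceil$.*

*Then there is an event $A$ with $P(A)\ge1-\gamma$ such that, for all $l\ge0$ and $H\in\mathcal H(m_l,l)$,*

$$P(A\cap\{N_H\le cng_l\})\le e^{-cng_l}.\tag{A.2}$$

*Proof.* When Assumption 2.4 is not available, put $V_t=\sigma_t+|Y_{t-1}|$. Consider the blocks $\{s+1,\dots,s+p\}$ with $s\in\{0,p,2p,\dots\}$ and $s+p\le n-1$. There are at least $n/(2p)$ of them. Call a block *calm* if $V_{s+1}\le R:=(4K/\gamma)^{1/\kappa}$; this event belongs to $\mathcal F_s$. By Markov's inequality, the event $A_0$ that at least half of the blocks are calm has probability at least $1-\gamma/2$.

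With $v_i=\Phi^{p-i}e_1$, we have

$$Y_{s+p}=W_s+\sum_{i=1}^p\varepsilon_{s+i}v_i,\qquad W_s=\Phi^pY_s+\mu_0\sum_{i=1}^pv_i.$$

On a calm block, $|W_s|\le R_1:=\Lambda(R+pK)$. Choose $k$ with $2^k\ge4K^2\Lambda R_1$, and put $h=(2K)^{-p}/R$.

Fix $H=H(u,m_l,l)$. By (3.4), $|u^\top v_j|\ge1/\Lambda$ for some $j$. Choose $\varsigma_i\in\{\pm1\}$ with $\varsigma_iu^\top v_i\ge0$. Let $D_s$ be the event that the block is calm and

$$\varsigma_j\eta_{s+j}\ge2^{l+k}/K,\qquad 0\le\varsigma_i\eta_{s+i}\le h\quad(i\ne j).$$

Successive conditioning and Assumption 2.2 give $P(D_s\mid\mathcal F_s)\ge(h/K)^{p-1}g_l$ on calm blocks. Apply Lemma A.1(ii) along the blocks, with $\nu=n/(4p)$. For $c=(h/K)^{p-1}/(32p)$, it gives

$$P\Big(A_0\cap\Big\{\sum_s1_{D_s}\le2cng_l\Big\}\Big)\le e^{-2cng_l}.\tag{A.3}$$

On $D_s$, the shock $X=|\varepsilon_{s+j}|$ satisfies $X\ge2^{l+k}/K^2\ge4\Lambda R_12^l$. All the terms $\varepsilon_{s+i}u^\top v_i$ are non-negative, so

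$$u^\top Y_{s+p}\ge X/\Lambda-R_1\ge X/(2\Lambda)\ge2^{l+1}.\tag{A.4}$$

*Case (i).* On $D_s$, Assumption 2.4 gives $V_{s+i}\le(2K)^{p-1}R|\eta_{s+j}|\le(2K)^pRX$ for $i\le p$. Hence $|\varepsilon_{s+i}|\le X$ for all $i\ne j$; when $p=1$ there is no such $i$. It follows that $|Y_{s+p}|\le(p+1)\Lambda X$, and therefore $2^l+|Y_{s+p}|/m_*\le X/(2\Lambda)$. By (A.4), $Y_{s+p}\in H$. Thus (A.3) gives (A.2) with $A=A_0$.

*Case (ii).* By (A.4), on $D_s$ we have $Y_{s+p}\in H$ unless $|Y_{s+p}|>m_l$. The expected number of $t\le n$ with $|Y_{t-1}|>m_l$ is at most $nKg_l/(C2^l)$. Take $C=4K/(c\gamma)$. By Markov's inequality, with probability at least $1-\gamma/2$ this number is at most $cng_l$ for all $l$. Let $A$ be the intersection of this event with $A_0$. On $A$ we have $N_H\ge\sum_s1_{D_s}-cng_l$, and (A.3) again gives (A.2). ∎

**Lemma A.3.** *In either case of Lemma A.2, there are constants $c_0,C_0$ such that the sample is $(c_0,C_0)$-regular with probability at least $1-2\gamma-o(1)$, uniformly in $P$.*

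*Proof.* Put $c_1=cg_0$. By (A.2), with probability at least $1-\gamma-o(1)$, each of the finitely many $H\in\mathcal H(m_0,0)$ has $N_H\ge c_1n$. By Assumption 2.3, we can choose $C_0\ge1$ so that, with probability at least $1-\gamma$, at most $\epsilon c_1n/2$ indices have $\max(\sigma_t,|\varepsilon_t|)\ge C_0$. These two events imply the first line of (3.3).

They also imply $\sum_tJ_t\ge c_1n/2$, where $J_t=1\{Y_{t-1}\in H,\ \sigma_t\le C_0\}$. For $0<z\le C_0$, let $\chi_t$ be either $J_t1\{0<\varepsilon_t\le z\}$ or $J_t1\{-z<\varepsilon_t\le0\}$. Assumption 2.2(i) gives $E(\chi_t\mid\mathcal F_{t-1})\ge J_tz/(KC_0)$. By Lemma A.1(ii), on the two events we have $\sum_t\chi_t\ge c_1nz/(8KC_0)$, except with probability $\exp\{-c_1nz/(8KC_0)\}$.

Apply this to the $O(\log n)$ values $z=2^{-i}C_0\ge n^{-1/2}/2$. The total exceptional probability is $o(1)$. Monotonicity in $z$ and $N_H\le n$ now give the second line of (3.3), with $c_0=c_1/(16KC_0)$. ∎

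### Proof of Theorem 4.1

Fix $\gamma$ and use case (i) of Lemma A.2. Put $s_l=nr_n^24^lG(2^l)$. Take $M\ge2^k$ so large that $\lambda:=cM^24^{-k}\ge1$.

Since $d_H\le1$, the event $Q_n(\vartheta_0;\mathbf m_*)>Mr_n$ can only be caused by a level $l$ with $h_l:=2^lMr_n<1$. For such $l$ and $H\in\mathcal H(m_*,l)$, use (A.2) and Lemma A.1(i) with $\chi_t=1\{\varepsilon_t\le0\}$ to obtain

$$P(A\cap\{d_H(\vartheta_0)>h_l\})\le e^{-cng_l}+2e^{-2h_l^2cng_l}\le3e^{-\lambda s_{l+k}}.$$

Each such level has $2^{l+k}r_n\le1$. Hence (4.1) gives

$$P(A\cap\{Q_n(\vartheta_0;\mathbf m_*)>Mr_n\})\le3(3m_*)^p\Big(\sum_{l:\,2^lr_n\le1}e^{-s_l}\Big)^\lambda\le3(3m_*)^p2^{-\lambda}.$$

This is at most $\gamma$ for large $M$. So, with probability at least $1-4\gamma-o(1)$, the sample is regular and the minimizer (3.5) has $q\le2Mr_n<\epsilon/2$. Lemma 3.1 gives $|\hat\phi_n-\phi_0|\le\max(6Mr_n/c_0,n^{-1/2})$. Finally, the term $l=0$ of (4.1) shows that $nr_n^2\ge\log2$. ∎

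### Proof of Theorem 4.2

We use Le Cam's bound (Tsybakov, 2009, Chapter 2). If two laws have slopes $2\delta$ apart and total variation distance $\mathrm{TV}$, then under one of them any estimator errs by at least $\delta$ with probability at least $(1-\mathrm{TV})/2$.

Our models have $\phi_{j0}=0$ for $j\ge2$. They are Markov chains $y_t=\Psi(y_{t-1},\xi_t)$, with $\xi_t$ i.i.d. from $F$, observed at the times $1-p,\dots,n$. Suppose that $\Psi(\cdot,\xi)$ has Lipschitz constant $L(\xi)$ with $EL(\xi)^\kappa\le\rho<1$. Then the backward iterates are Cauchy in $L^\kappa$. Their limit is a stationary solution with $E|y_t|^\kappa\le E|\Psi(0,\xi)|^\kappa/(1-\rho)$, whose dependence on $\xi_{t-i}$ decays geometrically in $i$; see Wu and Shao (2004).

*The bound $1/U(n)$.* Write $U=U(n)$ and $\lambda=1/(2U)$, so that $\lambda\to0$. Suppose that $F(-U)=1/n$. If instead $1-F(U)=1/n$, replace $\lambda$ by $-\lambda$ in the model and argue symmetrically. Fix $a_1\in(0,1]$ with $F(a_1)$ interior to $\mathcal T$. For $a\in\{0,a_1\}$, let

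$$y_t=2a+(\tfrac12+a\lambda)y_{t-1}+\max(1,2+\lambda y_{t-1})(\xi_t-a).\tag{A.5}$$

Here $\eta_t=\xi_t-a$ and $\tau_0=F(a)$, and the two slopes differ by $a_1\lambda$. We have $L(\xi)\le\frac12+\lambda(|\xi|+2)$, so for large $n$ stationary solutions exist and have bounded $\kappa$-th moments. Assumption 2.2 holds because $f$ is bounded below on $[-2,2]$ and $x+a\le2x$ for $x\ge1$. Assumption 2.4 holds with $V_t=\sigma_t+|Y_{t-1}|$. Both models therefore lie in $\mathcal P_n^F$ for a fixed large $K$.

Let $y_t^*=2\sum_{i\ge0}2^{-i}\xi_{t-i}$. In either model,

$$|y_t-y_t^*|\le\tfrac12|y_{t-1}-y_{t-1}^*|+\lambda|y_{t-1}|(|\xi_t|+2),$$

so $E|y_t-y_t^*|^\kappa\to0$ by stationarity. Given $y_{-p}$, the law of $y_{1-p}$ is a location–scale transform of $F$. In both models its location and scale converge in probability to $y_{-p}^*/2$ and $2$. By Scheffé's lemma and bounded convergence, the total variation distance between the two laws of $y_{1-p}$ tends to zero.

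We can thus couple the chains so that, with probability $1-o(1)$, they start at a common value $y_{1-p}\ge-2U$, and use the same $\xi_t$ afterwards. For $y_{t-1}\ge-2U$, (A.5) reads

$$y_t=y_{t-1}/2+(2+\lambda y_{t-1})\xi_t,$$

whatever the value of $a$. The right side is increasing in $\xi_t$ and equals $-2U$ at $\xi_t=-U$. The paths therefore coincide if all the subsequent $\xi_t$ are at least $-U$. This has probability $(1-1/n)^{n+p-1}\to e^{-1}$. Since $1/(2e)>1/6$, Le Cam's bound gives the claim with $\delta=a_1/(4U)$.

*The bound $n^{-1/2}$.* Now fix $\lambda>0$ with $E|\lambda\xi_t|^\kappa<1/2$. Consider the stationary solutions of

$$y_t=by_{t-1}+(1+\lambda|y_{t-1}|)\xi_t,\qquad b\in\{0,\lambda(nI)^{-1/2}\}.$$

They lie in $\mathcal P_n^F$ for large $n$ and $K$. The same contraction argument shows that their difference tends to zero in $L^\kappa$, and hence that the two laws of $y_{1-p}$ merge in total variation.

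After standardization, the two transition densities differ by a shift $v$ with $|v|\le(nI)^{-1/2}$. Since $\int\{\sqrt{f(x-v)}-\sqrt{f(x)}\}^2dx\le Iv^2/4$, their Hellinger affinity is at least $1-1/(8n)$ from every state. Integrating out the observations from last to first, the affinity of the two samples is at least $e^{-1/8}-o(1)$. Thus $\mathrm{TV}\le(1-e^{-1/4})^{1/2}+o(1)<1/2$, and Le Cam's bound applies. ∎

### Proof of Theorem 4.3

We compare one model with a mixture of about $\log n$ alternatives by the second moment method (Ingster and Suslina, 2003). The iterated logarithm arises in the same way as in adaptive testing (Spokoiny, 1996). Take $Y_0=0$ and $\phi_{j0}=0$ for $j\ge2$, and let $n$ be large.

*Step 1: the null model.* Let $\xi$ have density $\frac13\min(1,|x|^{-3})$. Then $E|\xi|=1$, $P(\xi>x)=1/(6x^2)$ for $x\ge1$, and $\tau_a:=P(\xi\le a)=\frac12+\frac a3$ for $|a|\le1$. Put

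$$b=\frac1{30}\sqrt{\frac{\log\log n}n},\quad a_*=n^{-1/10},\quad x_0=\frac{a_*}{4b},\quad x_1=\sqrt n\log n,\quad \bar\sigma=n^{1/8}.$$

Let $\mathcal A$ be the set of powers of two in $[a_*,n^{-1/20}]$, so that $|\mathcal A|\asymp\log n$. Call a state $y$ *ordinary* if $|y|\le x_0$ and *large* if $x_0<|y|\le x_1$. Write $w=b|y|$.

For ordinary $y$, set $\sigma(y)=1$ and $T_y(x)=x+by\min(1,x^+/a_*)$. For large $y$, set $\sigma(y)=\bar\sigma$ and

$$T_y(x)=\begin{cases}\bar\sigma x,&x\notin(0,1),\\ \min\{\bar\sigma x,\ \max(x+by,3w)\},&0\le x\le1/2,\end{cases}$$

with linear interpolation on $[1/2,1]$. In both cases, $T_y/\sigma(y)$ is non-decreasing, 2-Lipschitz and within distance one of the identity. Also, $T_y(x)\le0$ if and only if $x\le0$.

Under $P_0$, let $y_t=T_{y_{t-1}}(\xi_t)$ if $|y_{t-1}|\le x_1$, and $y_t=\xi_t$ otherwise. Set $\sigma(y)=1$ for $|y|>x_1$. This model has $\theta_0=0$, $\tau_0=1/2$ and $\sigma_t=\sigma(y_{t-1})$.

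*Step 2: the alternatives.* For $a\in\mathcal A$ and $|y|\le x_1$, put $p_a(y)=P\{T_y(\xi)\le a+by\}$. We claim that

$$|p_a(y)-\tau_a|\le a\,1\{4b|y|>a\}.\tag{A.6}$$

If $4w\le a$, then $T_y(x)=x+by$ on $[a,1/2]$, so $p_a(y)=\tau_a$. If $4w>a$, then $y$ is large and $w\le(\log n)^2=o(\bar\sigma a_*)$. Hence $T_y(-a)=-\bar\sigma a<a+by$, while $T_y(x)\ge\min(\bar\sigma x,x+by)>a+by$ for $a<x\le1/2$. So $\tau_{-a}\le p_a(y)\le\tau_a$, which proves (A.6).

Under $P_a$, the transition from a state $|y|\le x_1$ has the following density with respect to the null transition:

$$\ell_a(y,y')=\frac{\tau_a}{p_a(y)}1\{y'\le a+by\}+\frac{1-\tau_a}{1-p_a(y)}1\{y'>a+by\}.$$

From a state $|y|>x_1$, the chain moves to $by+\xi_t$. Then $P_a$ has $(\mu_0,\phi_{10},\tau_0)=(a,b,\tau_a)$ and $\sigma_t=\sigma(y_{t-1})$. By (A.6),

$$|\ell_a(y,y')-1|\le3a\,1\{4b|y|>a\}\le1/2.\tag{A.7}$$

We check that all these models belong to $\mathcal P_n$. For $|y|\le x_1$, the law of $T_y(\xi)/\sigma(y)$ gives each interval in $[-2,2]$ mass at least $1/162$ times its length. Moreover, $|a+by|\le\sigma(y)$. Together with (A.7), this gives Assumption 2.2(i), $E(|\eta_t|\mid\mathcal F_{t-1})\le6$, and

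$$P(\pm\eta_t>x\mid\mathcal F_{t-1})\ge\tfrac12P(\xi>x+2)\ge(108x^2)^{-1}\ge G(Kx),\qquad x\ge1,$$

for large $K$. The same bounds hold for $|y|>x_1$, where $\eta_t$ is $\xi_t$ or $\xi_t-a$. Finally, $\sigma(y)\le1+(\bar\sigma/x_0)|y|$ and $\bar\sigma/x_0\to0$. Thus $E|y_t|\le7+o(1)E|y_{t-1}|$ is bounded, and Assumptions 2.3–2.4 hold with $V_t=\sigma_t+|Y_{t-1}|$.

*Step 3: truncation.* In each model, when $|y_{t-1}|\le x_1$,

$$P(|y_t|>x\mid y_{t-1})\le3\sigma(y_{t-1})^2/x^2,\qquad x\ge x_0.\tag{A.8}$$

Let $A_t$ be the event that $|y_i|\le x_1$ for all $i\le t$ and no two consecutive states up to time $t$ are large. At the first failure, either an ordinary state is followed by one beyond $x_1$, or an ordinary state is followed by a large state and then by one beyond $x_0$. So, in each model,

$$P(A_n^c)\le3n/x_1^2+9n\bar\sigma^2/x_0^4\to0,$$

since $x_0=n^{2/5+o(1)}$. The restriction of $P_a$ to $A_n$ has $P_0$-density $L_a=1_{A_n}\prod_{t\le n}\ell_a(y_{t-1},y_t)$.

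*Step 4: the second moment.* Let $a\le a'$ belong to $\mathcal A$, and put $W(y)=1+9aa'1\{4b|y|>a'\}$. Both $\ell_a$ and $\ell_{a'}$ have conditional mean one under $P_0$, so (A.7) gives $E_0(\ell_a\ell_{a'}\mid y)\le W(y)$. Define

$$M_t=1_{A_t}W(y_t)\prod_{i\le t}(\ell_a\ell_{a'})(y_{i-1},y_i),\qquad M_0=1.$$

If $y_{t-1}$ is ordinary, then $\ell_a=\ell_{a'}=W(y_{t-1})=1$, and (A.8) gives $E_0\{W(y_t)\mid y_{t-1}\}\le1+432b^2a/a'$. If $y_{t-1}$ is large, then $y_t$ is ordinary on $A_t$, so $W(y_t)=1$ there. In both cases,

$$E_0(M_t\mid\mathcal F_{t-1})\le(1+432b^2a/a')M_{t-1}.$$

Since $W\ge1$ and $432nb^2\le\frac12\log\log n$, convexity gives

$$E_0L_aL_{a'}\le\exp\{(a/a')\tfrac12\log\log n\}\le1+(a/a')\sqrt{\log n}.$$

The average $\bar L=|\mathcal A|^{-1}\sum_aL_a$ therefore satisfies $E_0\bar L\to1$ and $E_0\bar L^2\le1+3\sqrt{\log n}/|\mathcal A|\to1$. Hence $E_0|\bar L-1|\to0$, and the total variation distance between $P_0$ and $|\mathcal A|^{-1}\sum_aP_a$ tends to zero. Every $P_a$ has slope $b$ and $P_0$ has slope zero, so Le Cam's bound completes the proof. ∎

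### Proof of Theorem 4.4

The lower bounds are Theorems 4.2–4.3. For the upper bounds, let $r_n$ be $M$ times the stated rate, and put $s_l=nr_n^24^lG(2^l)$.

- In case (a), $s_l\ge cM^22^{(2-\alpha)l}$.
- In case (b), $s_l\ge cM^2\log\log n$, and (4.1) has $O(\log n)$ terms.
- In case (c), for $2^l\le U(n)$ we have $nG(2^l)\ge c\{U(n)/2^l\}^\alpha$, so $s_l\ge cM^2\{U(n)/2^l\}^{\alpha-2}$.

In each case (4.1) holds for a large fixed $M$, and Theorem 4.1 applies. ∎

### Proof of Theorem 5.1

Fix a region or box $H$ and an integer $i\ge0$. Put $\nu=2^{-i-1}n$ and $\ell=\log\{2^{i+2}/(\beta\pi_H)\}$. If $\nu<N_H\le2\nu$ and $\vartheta_0$ violates the constraint for $H$, then $d_H^2(\vartheta_0)>\ell/(2\nu)$. By (2.1) and Lemma A.1(i), this has probability at most $2e^{-\ell}=\beta\pi_H2^{-i-1}$. Sum over $i$ and $H$. ∎

### Proof of Theorem 5.2

Fix $\gamma\le\beta$, so that $\mathcal C_n(\beta)\subset\mathcal C_n(\gamma)$. Use case (ii) of Lemma A.2, and put $L_l=\log(e2^{l+k}/g_l)\ge1+l\log2$. For $H\in\mathcal H(m_l,l)$, both $\log|\mathcal U_{m_l}|$ and $\log(1/\pi_H)$ are at most $CL_l$.

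Call a level $l$ *rich* if $ng_l\ge ML_l$. By (A.2), the probability that $A$ occurs and some region at a rich level has $N_H\le cng_l$ is at most $\sum_le^{(C-cM)L_l}$. This is at most $\gamma$ for large $M$.

When there is no such region, (5.1) gives $d_H^2(\vartheta)\le CL_l/(ng_l)$ at every rich level, for all $\vartheta\in\mathcal C_n(\gamma)$. At the other levels, $d_H^2\le1\le ML_l/(ng_l)$. Since also $d_H\le1$, we obtain $Q_n(\vartheta;\mathbf m)\le C\bar r_n$ on $\mathcal C_n(\gamma)$, and $d_H(\vartheta)\le Cn^{-1/2}$ at level zero.

By Theorem 5.1 and Lemma A.3, with probability at least $1-5\gamma-o(1)$ these bounds hold, $\vartheta_0\in\mathcal C_n(\gamma)$, and the sample is regular. The two stochastic bounds now follow from Lemma 3.1.

In case (a), $\log\{ex/G(x)\}/\{x^2G(x)\}$ is bounded, so $\bar r_n=O(n^{-1/2})$. In cases (b) and (c), put $U=U(n/\log n)$. For $1\le x\le U$ we have $nG(x)\ge c(U/x)^2\log n$. This implies $U=O(\sqrt n)$ and $\log\{ex/G(x)\}=O(\log n)$ on that range. The terms of $\bar r_n$ with $x\le U$ are therefore $O(1/U)$, and the remaining terms are at most $1/U$. ∎

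### Proof of Theorem 5.3

By Theorem 5.2, it suffices to consider $\vartheta$ in a fixed compact convex set $\Theta\subset\mathbb R^{p+1}\times\mathcal T$ containing $\vartheta_0$. Write $\vartheta-\vartheta_0=(\delta,\Delta)$. For a box $B$ with indicator $J_t$, define

$$g_B(\vartheta)=E[J_t\{F(\delta^\top Z_{t-1}/\sigma_t)-\tau\}].$$

Since $J_tZ_{t-1}/\sigma_t$ is bounded, $g_B$ is continuously differentiable. Also $g_B(\vartheta_0)=0$.

*Step 1: a finite family of boxes suffices.* The boxes form a $\pi$-system that generates $\sigma(y_{t-1},y_{t-2},\dots)$. So if all the $g_B$ vanish at $\vartheta$, then $\delta^\top Z_{t-1}=F^{-1}(\tau)\sigma_t$ almost surely. Similarly, if all their derivatives at $\vartheta_0$ vanish in a direction $(\delta,\Delta)$, then $f(0)\delta^\top Z_{t-1}=\Delta\sigma_t$ almost surely.

We now argue as in Lemma 3.1 of SDL. Either identity gives $\delta^\top Z_{t-1}$ a constant sign. If $y_{t-j}$ were the most recent lag with a non-zero coefficient, then $\delta^\top Z_{t-1}$ would have full support given $\mathcal F_{t-j-1}$. Hence $\delta^\top Z_{t-1}$ is constant, and the non-degeneracy of $\sigma_t$ forces $(\delta,\Delta)=0$.

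Apply compactness first to the unit sphere of directions, and then to $\Theta$ minus a small open ball around $\vartheta_0$. We obtain a finite family $\mathcal B$ and $c>0$ with

$$\max_{B\in\mathcal B}|g_B(\vartheta)|\ge3c|\vartheta-\vartheta_0|,\qquad\vartheta\in\Theta.$$

*Step 2: the predictable part.* Decompose $n^{-1}N_B\{\hat\tau_B(\theta)-\tau\}=g_{B,n}(\vartheta)+M_B(\delta)$, where $g_{B,n}$ is the sample version of $g_B$ and

$$M_B(\delta)=n^{-1}\sum_tJ_t[1\{\varepsilon_t\le\delta^\top Z_{t-1}\}-F(\delta^\top Z_{t-1}/\sigma_t)].$$

We have $g_{B,n}(\vartheta_0)=0$. By the ergodic theorem and equicontinuity, $\nabla g_{B,n}\to\nabla g_B$ uniformly on $\Theta$, almost surely. So eventually $\max_{\mathcal B}|g_{B,n}(\vartheta)|\ge2c|\vartheta-\vartheta_0|$ on $\Theta$.

*Step 3: the martingale part.* Let $|Z_{t-1}|\le R$ on the boxes of $\mathcal B$, and fix $\omega\in(0,1)$. For $\rho=2^iMn^{-1/2}$, $i\ge0$, cover $\{|\delta|\le\rho\}$ by at most $(3/\omega)^{p+1}$ balls of radius $\omega\rho$. For each centre, let $\delta_\pm$ be obtained by adding $\pm R\omega\rho$ to its intercept. For $\delta$ in that ball, monotonicity and the boundedness of $f$ give

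$$|M_B(\delta)|\le\max_\pm|M_B(\delta_\pm)|+C\omega\rho.$$

By the Azuma–Hoeffding inequality, $P(|M_B(\delta_\pm)|>\omega\rho)\le2\exp(-2\omega^24^iM^2)$. Choose $\omega$ small and then $M$ large, and sum over $i$, the centres and $\mathcal B$. With probability arbitrarily close to one, $|M_B(\delta)|\le c\max(|\delta|,Mn^{-1/2})$ for all $\delta$ and all $B\in\mathcal B$.

Finally, for $\vartheta\in\mathcal C_n(\beta)$, (5.1) and $\log x\le x$ give $n^{-1}N_Bd_B(\vartheta)\le2(n\beta\pi_B)^{-1/2}$. Together with Steps 2 and 3, this yields $|\vartheta-\vartheta_0|\le Cn^{-1/2}$ on $\mathcal C_n(\beta)\cap\Theta$. ∎
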